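\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Hindsight and Preview in Weight Selection\\ on Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much distributed dual averaging can gain by
choosing its doubly stochastic link weights on a switching undirected
network. All rates hold up to polylogarithmic factors and are expressed
through the \emph{expansion time} $\lambda$, a parameter defined by cuts
that move in time. On every network, the best weights in hindsight mix in
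$\lambda$ rounds. A rule that knows a bound $\Lambda\ge\lambda$ and sees the
whole topology of the current round and of the next $w-1$ rounds can mix in
$H=\max\{\Lambda,\Lambda^2/w\}$ rounds. This gives every agent regret
$\sqrt{HT}$ on $T$ rounds of convex Lipschitz losses. In the worst case over
such networks, and for $T\ge4H$, no rule with the same preview does better,
even if it is randomized and adapts to the losses. For $n$ agents that are
jointly connected over every $\delta$ rounds, a preview of $n\delta$ rounds
lowers the classical averaging time $n^2\delta$ to $n\delta$. The rule for
general $w$ is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

Many distributed algorithms consist of a local gradient step and a weighted
average of the neighbors' states. The links are imposed by the environment,
and in mobile or scheduled networks they change from round to round. The
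weights are left to the designer. It is therefore natural to ask how much a
good choice of weights can achieve, and what one has to know in order to make
that choice.

Hosseini, Chapman, and Mesbahi \cite{HCM} raised this issue for online
optimization. They combined distributed dual averaging \cite{DAW} with a
learning rule for the weights, aiming at weights that spread information on a
switching network as well as the best choice in hindsight. Their regret bound
depends on an ergodic coefficient of products of the weight matrices. However,
the learning rule is only compared with the best single neighbor of each
agent, and the resulting estimate of the mixing time can be exponential in the
size of the network. Two questions remain. How well do the best weights in
hindsight perform? How close can an online rule come to them?

Weight design is well studied on fixed graphs. The fastest constant symmetric
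weights solve a semidefinite program \cite{XB,BDX}. Olesker-Taylor and Zanetti
\cite{OZ} showed that their relaxation time lies, up to a logarithm, between
the inverse vertex conductance and its square. Additional memory can give a
quadratic speedup, through lifted chains \cite{CLP,AST} or momentum
\cite{Olshevsky}, and Wan \textit{et al.} \cite{Wan} used accelerated gossip
to obtain nearly optimal regret in terms of the spectral gap.

Less is known for switching graphs. If $n$ agents are jointly connected over
every $\delta$ rounds, the load-balancing weights of Nedi\'c \textit{et al.}
\cite{NOOT} halve the variance in $O(n^2\delta)$ rounds, and we know of no
better general bound for doubly stochastic weights. Kovalev \textit{et al.}
\cite{Kovalev} showed that the dependence on the spectral gap cannot be
accelerated under arbitrary switching. Other work analyzes prescribed random
walks on dynamic graphs \cite{SZ}, optimizes weights for a known distribution
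of topologies \cite{JXM}, refines weights during optimization \cite{Refine},
or treats time-varying row-stochastic weights \cite{LSY}. These results do not
identify the optimum in hindsight for an arbitrary sequence of graphs, or the
cost of not knowing that sequence.

We answer both questions for doubly stochastic weights on undirected networks,
up to polylogarithmic factors. There are three main results. First, on every
switching network the best mixing time in hindsight equals a cut parameter,
the expansion time $\lambda$ (Theorem~\ref{thm:hindsight}). Second, given
$\Lambda\ge\lambda$, a rule that sees $w$ rounds of topology at a time mixes
in $\max\{\Lambda,\Lambda^2/w\}$ rounds (Theorem~\ref{thm:preview}). Third,
this trade-off is optimal in the worst case, even among randomized rules that
observe the losses (Theorem~\ref{thm:lower}). The corresponding optimal regret
for long horizons $T$ is
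\[
\sqrt{T\max\{\Lambda,\Lambda^2/w\}}
\]
(Theorem~\ref{thm:regret}). Thus a rule that sees only the past and present
topologies cannot match the best weights in hindsight. It can guarantee the
square of their mixing time, and in general no better. This last statement
also holds on directed networks (Proposition~\ref{prop:directed}).

The scope of these results is the choice of weights. Our rules need the whole
topology during the preview, as is available in a scheduled network. Protocols
that store and relay individual gradients, as in \cite{Hsieh}, are not subject
to our lower bounds.

The proofs borrow several tools: time-expanded flows \cite{FF}, routing by
swaps along matchings \cite{ACG}, sampling combined with a count of cuts
\cite{Karger}, the cut-matching game with an entropy potential
\cite{KRV,KKOV}, and separated sets obtained by random projection \cite{ARV}.
Comparing a greedy quadratic potential with an offline solution goes back at
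least to \cite{AL}. The main new steps are the conversion of moving-cut
expansion into swaps on graphs that may change in every round
(Lemmas~\ref{lem:roles} and~\ref{lem:link}), and the conversion of transport
into averaging at a cost independent of the time taken
(Lemma~\ref{lem:dissipation}).

Notation is fixed in \S\ref{sec:background}, the problem is stated in
\S\ref{sec:problem}, and the dual averaging iteration is recalled in
\S\ref{sec:wda}. The selection rule and the expansion time are introduced in
\S\ref{sec:selection}. The mixing results are proved in \S\ref{sec:analysis}
and converted into regret bounds in \S\ref{sec:online}. Open questions appear
in \S\ref{sec:conclusion}, and two auxiliary lemmas in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. Logarithms are
natural, and $c,C$ denote positive absolute constants that may change from
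line to line. The indicator vector of $U\subseteq[n]$ is $\one_U$, the matrix
with all entries $1/n$ is $J$, the $i$th row of a matrix $M$ is $M_i$, and
$\|\cdot\|_F$ is the Frobenius norm. For probability vectors,
$\TV(p,q)=\frac12\|p-q\|_1$. The ergodic coefficient of a stochastic matrix is
\[
\tau(M)=\max_{i,j}\TV(M_i,M_j)=1-\min_{i,j}\sum_k\min\{M_{ik},M_{jk}\}.
\]
It is submultiplicative. If $M$ is doubly stochastic, the average of its rows
is uniform, so each row is within total variation $\tau(M)$ of uniform.

\subsection{Graphs}

A \emph{network} is a sequence of graphs $\G^t=([n],E^t)$, $t\ge1$, which are
undirected unless stated otherwise. A matrix $P^t$ is \emph{admissible} if it
is doubly stochastic and $P^t_{ij}=0$ whenever $i\ne j$ and $\G^t$ has no edge
from $j$ to $i$. Zero diagonal entries are allowed. The \emph{window} $[s,e)$
consists of the rounds $s,\dots,e-1$, and $P^{[s,e)}=P^{e-1}\cdots P^s$. The
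\emph{mixing time} of a sequence $P=(P^t)$ is
\[
\nu(P)=\min\{\ell:\ \tau(P^{[s,s+\ell)})\le 3/4\text{ for all }s\}.
\]
Its minimum over admissible sequences, denoted by $\nu^*$, is the best mixing
time in hindsight.

Our constructions use simple weights. A \emph{gossip schedule} selects a
matching of $\G^t$ in each round, and the two ends of each selected edge either
swap their values or both take the average. A \emph{swap schedule} is a gossip
schedule that only swaps. For a set $F$ of disjoint pairs of agents, $D_F$ is
the matrix that averages each pair and fixes the other coordinates.

\subsection{Regret}

If agent $i$ makes decisions $x_i(t)$ against global losses $f_t$, its regret
with respect to a fixed decision $x^*$ is
\[
R_T(x^*,x_i)=\sum_{t=1}^T\big(f_t(x_i(t))-f_t(x^*)\big).
\]

\section{Problem Statement}\label{sec:problem}

In round $t$, agent $i$ picks $x_i(t)$ in a closed convex set
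$\chi\subseteq\mathbb R^d$ and then receives a subgradient
$g_i(t)\in\partial f_{t,i}(x_i(t))$. Each $f_{t,i}:\mathbb R^d\to\mathbb R$ is
convex and $L$-Lipschitz for a norm $\|\cdot\|$, so that $\|g_i(t)\|_*\le L$
in the dual norm. The global loss is $f_t=\frac1n\sum_if_{t,i}$, and the goal
is to keep the regret of every agent small.

\section{Weighted Dual Averaging}\label{sec:wda}

Let $\psi\ge0$ be $1$-strongly convex on $\chi$, and let $\alpha(t)>0$ be a
non-increasing sequence fixed in advance. Starting from $y_i(1)=0$, the
iteration of \cite{HCM,DAW} is
\begin{equation}\label{eq:dwda}
x_i(t)=\arg\min_{x\in\chi}\Big\{\langle y_i(t),x\rangle+\frac{\psi(x)}{\alpha(t)}\Big\},
\qquad
y_i(t+1)=\sum_jP^t_{ij}y_j(t)+g_i(t).
\end{equation}
The analysis in \cite{HCM} assumes a probability vector $\pi$ with
$\pi^\top P^t=\pi^\top$ for all $t$. The dual variables then follow the
$\pi$-weighted sum of the subgradients. For the unweighted objective $f_t$ one
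needs $\pi$ to be uniform, which is why we take the weights to be doubly
stochastic.

Put $\bar y(t)=\frac1n\sum_iy_i(t)$, and call $\|y_i(t)-\bar y(t)\|_*$ the
\emph{network error}. The next lemma is the standard analysis of
\cite{DAW,HCM}, expressed through the mixing time.

\begin{lem}\label{lem:standard}
If $\nu(P)\le\nu$, the network error never exceeds $8L\nu$. If moreover
$\psi(x^*)\le R^2$ and $\alpha(t)=R/(7L\sqrt{\nu t})$, then
$R_T(x^*,x_i)\le14RL\sqrt{\nu T}$ for all $i$ and $T$.
\end{lem}
\begin{IEEEproof}
We have
$y_i(t)-\bar y(t)=\sum_{s<t}\sum_j(P^{[s+1,t)}_{ij}-\frac1n)g_j(s)$.
The term with index $s$ has norm at most
$2L(3/4)^{\lfloor(t-s-1)/\nu\rfloor}$, and these bounds sum to at most $8L\nu$.

Let $\bar x(t)$ be the decision that \eqref{eq:dwda} associates with
$\bar y(t)$. The map from dual variables to decisions is $\alpha(t)$-Lipschitz
\cite{DAW}, so $\|x_j(t)-\bar x(t)\|\le8L\nu\alpha(t)$ for all $j$. By
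convexity and Lipschitz continuity,
\[
f_{t,j}(x_i(t))-f_{t,j}(x^*)\le\langle g_j(t),\bar x(t)-x^*\rangle
+2L\|x_j(t)-\bar x(t)\|+L\|x_i(t)-\bar x(t)\|.
\]
Since $\bar y(t+1)=\bar y(t)+\bar g(t)$ with $\bar g=\frac1n\sum_jg_j$, the
dual averaging inequality \cite{DAW} gives
$\sum_{t\le T}\langle\bar g(t),\bar x(t)-x^*\rangle\le
R^2/\alpha(T)+\frac12L^2\sum_{t\le T}\alpha(t)$. The regret is therefore at
most $R^2/\alpha(T)+\frac{49}2L^2\nu\sum_{t\le T}\alpha(t)\le14RL\sqrt{\nu T}$.
\end{IEEEproof}

\section{Dynamic Weight Selection}\label{sec:selection}

A \emph{rule with preview} $w\ge1$ chooses an admissible $P^t$ as a function of
$\G^1,\dots,\G^{t+w-1}$, of the losses and states up to round $t$, and of a
random seed. Thus $w=1$ means that no future topology is known.

Algorithm~\ref{alg:greedy} is such a rule whenever its block length $h$ is at
most $w$. It is deterministic and ignores the losses, so agents that know the
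topology can each compute it without further communication. We call the rounds
between two consecutive initializations of $M$ an \emph{epoch}.

\begin{algorithm}
\small
$M\leftarrow I$\;
\For{each consecutive block of $h$ rounds}{
Among the gossip schedules on the block, choose one whose product $W$ minimizes
$\|WM-J\|_F$\;
Use this schedule as the weights in \eqref{eq:dwda} during the block\;
$M\leftarrow WM$\;
\lIf{$\tau(M)\le3/4$}{$M\leftarrow I$}
}
\caption{Greedy Weight Selection with Preview}\label{alg:greedy}
\end{algorithm}

\subsection{Switching Topologies}

For $U\subseteq[n]$, let $b(U)=\min\{|U|,n-|U|\}$, and let $\mu_t(U)$ be the
size of a largest matching of $\G^t$ between $U$ and its complement. A
\emph{moving cut} on $[s,e)$ is a sequence of sets $U_s,\dots,U_e$. Its
variation and its cost are
\[
\mathrm{var}(U)=\sum_{t=s}^{e-1}|U_t\triangle U_{t+1}|,\qquad
\mathrm{cost}(U)=\mathrm{var}(U)+\sum_{t=s}^{e-1}\mu_t(U_t).
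\]
The window is \emph{expanding} if every moving cut on it costs at least
$b(U_s)/10$. The \emph{expansion time} $\lambda$ of the network is the least
$\ell$ for which all windows of length $\ell$ are expanding. The quantity
$|b(U_t)-b(U_s)|$ is at most the variation accumulated before time $t$. It
follows that a window containing an expanding window is itself expanding.

It is essential that the cut may move. Consider two large cliques of equal
size, and a messenger that is attached to each of them in turn for $K$ rounds.
Every fixed nontrivial cut is crossed in at least half of the rounds of each
period. Yet the cut that follows the messenger costs only one unit per $K$
rounds, so $\lambda=\Omega(nK)$.

The usual connectivity assumptions give upper bounds on $\lambda$. Following
\cite{OZ}, a graph has \emph{matching conductance} at least $\Upsilon$ if every
cut $U$ is crossed by a matching of size at least $\Upsilon b(U)$.

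\begin{prop}\label{prop:union}
If the union of any $\delta$ consecutive graphs has matching conductance at
least $\Upsilon>0$, then $\lambda\le\delta\lceil1/(9\Upsilon)\rceil$. In
particular, if these unions are connected, then $\lambda\le n\delta$.
\end{prop}
\begin{IEEEproof}
Suppose that a moving cut on a window of this length costs less than $m/10$,
where $m=b(U_s)$. Then $b(U_t)\ge9m/10$ throughout. In the $\delta$ rounds
starting at $t$, the union contains a matching of size at least
$9\Upsilon m/10$ across $U_t$. Each of its edges either crosses the moving cut
when it appears, or has an endpoint that has changed sides since time $t$.
These $\delta$ rounds therefore cost at least $9\Upsilon m/10$. Summing over
$\lceil1/(9\Upsilon)\rceil$ such groups gives a contradiction. For connected
unions, take $\Upsilon=2/n$.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:analysis}

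We first characterize the best weights in hindsight, then compare
Algorithm~\ref{alg:greedy} with them, and finally show that the comparison is
tight.

\subsection{Weight Selection in Hindsight}

Assume $\lambda<\infty$, and think of each agent's value as a token. We want
to move many tokens from one set of agents to another. Disjoint
time-respecting paths do not suffice for this. They may move one token from
$i$ to $j$ and another from $j$ to $k$ in the same round, which swaps cannot
do, and neither move can be postponed because its edge may disappear.

To exclude such conflicts, we give each agent in each round the role of a
\emph{sender} or a \emph{receiver}. The roles define a layered digraph
$\mathcal D$ on the nodes $(i,t)$. It has all arcs $(i,t)\to(i,t+1)$, and it
has the arc $(i,t)\to(j,t+1)$ when $\{i,j\}\in E^t$, $i$ is a sender, and $j$
is a receiver in round $t$. Let $\Gamma_t(U)$ be the set of $j\notin U$ for
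which $\mathcal D$ has an arc from $U\times\{t\}$ to $(j,t+1)$. A
\emph{stretch} is a window of length $q\lambda$, where
$q=\lceil C\log(n\lambda)\rceil$ and $C$ is sufficiently large.

\begin{lem}\label{lem:roles}
On every stretch $[s,e)$ the roles can be chosen so that each moving cut with
$\mathrm{var}(U)\le b(U_s)/2$ satisfies
$\sum_{t=s}^{e-1}|\Gamma_t(U_t)|\ge b(U_s)$.
\end{lem}
\begin{IEEEproof}
Choose the roles by independent fair coins. Fix such a moving cut with
$m=b(U_s)\ge1$. Since $b(U_t)\ge m/2$ throughout, it costs at least $m/20$ on
each of the $q$ consecutive windows of length $\lambda$. Hence, for $q\ge320$,
\[
\sum_t\mu_t(U_t)\ge qm/20-m/2\ge qm/40 .
\]
Fix a largest matching across $U_t$ in every round. Each of these edges has a
sender inside $U_t$ and a receiver outside it with probability $1/4$,
independently of the others. The number of successes is at most
$\sum_t|\Gamma_t(U_t)|$, and its mean is at least $qm/160\ge2m$. By the Chernoff
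bound, it is less than $m$ with probability at most $e^{-qm/1280}$.

The moving cut is determined by $U_s$ and by at most $m$ changes of side. Thus
there are at most $2n^m(nq\lambda+1)^m$ cuts to consider for each $m$. For $C$
large, $n(nq\lambda+1)e^{-q/1280}\le1/4$, and the total failure probability is
at most $\sum_{m\ge1}2\cdot4^{-m}<1$.
\end{IEEEproof}

\begin{lem}\label{lem:link}
Let $A,B\subseteq[n]$ both have size $k\ge1$. Every window made of
$K=\lceil C\log(2n/k)\rceil$ stretches has a swap schedule that carries at
least $k/2$ tokens from $A$ to $B$.
\end{lem}
\begin{IEEEproof}
Let the window be $[s,e)$, and use the roles of Lemma~\ref{lem:roles} on each
stretch. We claim that $\mathcal D$ has at least $k/2$ node-disjoint paths from
$A\times\{s\}$ to $B\times\{e\}$. Otherwise, by Menger's theorem, a set $S$ of
fewer than $k/2$ nodes meets all such paths. Let $U_t$ be the set of agents $i$
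such that $(i,t)$ is reachable from $A\times\{s\}$ by a path avoiding $S$.
Agents of $A$ with no node in $S$ belong to every $U_t$, and agents of $B$ with
no node in $S$ belong to none. Hence $b(U_t)>k/2$ for all $t$.

Let $a_t=|U_{t+1}\setminus U_t|$, and let $z_t$ be the number of nodes of $S$
in layer $t+1$. An agent of $U_t\cup\Gamma_t(U_t)$ belongs to $U_{t+1}$ unless
its node in that layer is in $S$. So both $|U_t\triangle U_{t+1}|$ and
$|\Gamma_t(U_t)|$ are at most $a_t+z_t$. On a stretch starting at time $r$,
either the variation exceeds $b(U_r)/2$ or Lemma~\ref{lem:roles} applies. In
both cases $\sum(a_t+z_t)\ge b(U_r)/2$ over the stretch. At most four stretches
have $\sum z_t\ge k/8$, and all the others satisfy
\begin{equation}\label{eq:growth}
\sum a_t\ge b(U_r)/4 .
\end{equation}

Put $p_t=|U_s|+\sum_{s\le r<t}a_r$ and $p'_t=n+k/2-p_t$. Since
$|U_t|\le p_t\le|U_t|+k/2$, both $p_t$ and $p'_t$ lie in $[k/2,n]$, and
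\[
p_t\le2|U_t|,\qquad p'_t\le2(n-|U_t|).
\]
A stretch satisfying \eqref{eq:growth} therefore increases $p$, and decreases
$p'$, by at least $\min\{p_r,p'_r\}/8$. It multiplies the non-decreasing ratio
$p/p'$ by at least $9/8$. Consequently $(9/8)^{K-4}\le(2n/k)^2$, which is false
for $C$ large. This proves the claim.

In each round, the arcs along which the disjoint paths change agent have
distinct tails and distinct heads. Tails are senders and heads are receivers,
so these arcs form a matching of $\G^t$. By disjointness, this matching does not
touch an agent at which one of the paths stays put. Swapping along it thus
moves every token along its path.
\end{IEEEproof}

The next lemma turns transport into averaging without using any extra rounds.

\begin{lem}\label{lem:meet}
Suppose that a swap schedule on a window carries the token at $j$ to
$\sigma(j)$, and that $A$ and $B=\sigma(A)$ are disjoint. Then some gossip
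schedule on the same window has product $\Sigma D_F$, where $\Sigma$ is a
permutation matrix and $F$ consists of at least $|A|/2$ disjoint pairs, each
with one member in $A$ and one in $B$.
\end{lem}
\begin{IEEEproof}
Color the tokens starting in $A$ red and those starting in $B$ blue. Go through
the given schedule and treat each of its edges as follows.
\begin{itemize}
\item If neither end holds a red token, do nothing.
\item If the ends hold a red and a blue token, average the two tokens and
remove their colors.
\item Otherwise, swap.
\end{itemize}
By induction, each token that is still red is where the given schedule would
put it, and each token that is still blue has never moved. Every token is
averaged at most once, so the product has the stated form. If the token from
$j\in A$ is red at the end, it occupies $\sigma(j)$, and so the token from
$\sigma(j)$ has been averaged. Hence $|A|-|F|\le|F|$.
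\end{IEEEproof}

We can now characterize the optimum in hindsight.

\begin{thm}\label{thm:hindsight}
Every undirected network with finite expansion time $\lambda$ satisfies
\[
\lambda\ \le\ \nu^*\ \le\ C\lambda\,\log^2 n\,\log(n\lambda),
\]
and the upper bound is achieved by a gossip schedule. Moreover, there are
scalar linear $L$-Lipschitz losses on which every admissible sequence has
network error at least $L(\lambda-1)/3$ for some agent and time.
\end{thm}
\begin{IEEEproof}
\emph{Lower bounds.} Some window $[s,e)$ of length $\lambda-1$ has a moving cut
of cost less than $m/10$, where $m=b(U_s)\ge1$. By K\"onig's theorem, the edges
of $\G^t$ across $U_t$ are covered by $\mu_t(U_t)$ vertices. The rows and
columns of $P^t$ sum to one, so at most $\mu_t(U_t)$ weight crosses the cut in
each direction. Thus $\|P^t\one_{U_t}-\one_{U_t}\|_1\le2\mu_t(U_t)$. Admissible
matrices do not increase the $\ell_1$ norm, so for $s\le r\le e$,
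\[
\|P^{[r,e)}\one_{U_r}-\one_{U_e}\|_1\le2\,\mathrm{cost}(U)<m/5 .
\]
Since $b(U_e)\ge9m/10$, the mean of $P^{[r,e)}\one_{U_r}$ over $U_e$ exceeds
its mean over the complement by at least $7/9$. Taking $r=s$ gives
$\tau(P^{[s,e)})\ge7/9>3/4$, and hence $\nu^*\ge\lambda$.

Now let $f_{t,i}(x)=Lx$ if $t\in[s,e)$ and $i\in U_{t+1}$, and $f_{t,i}=0$
otherwise. Then $y(e)=L\sum_{r=s+1}^eP^{[r,e)}\one_{U_r}$. Two of its entries
differ by at least $\frac79L(\lambda-1)$, which gives the bound on the network
error.

\emph{Upper bound.} Starting at any round, we extend a gossip schedule until
its product $M$ has $\tau(M)\le3/4$. By Lemmas~\ref{lem:link}
and~\ref{lem:meet}, the following \emph{step} is available for any disjoint
sets $A,B$ of $k$ rows each. In $O(\lambda\log(n\lambda)\log(2n/k))$ rounds, it
averages at least $k/4$ disjoint pairs of rows from $A\times B$ and otherwise
only permutes the rows. Call a row \emph{good} if it is within total variation
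$1/4$ of uniform, and \emph{bad} otherwise.

The first phase lasts while more than $n/2$ rows are bad. By convexity, a bad
row has average distance more than $1/4$ to the rows of $M$, and so it has
distance at least $1/8$ to at least $n/8$ of them. Let $v_i=\sqrt{M_i}$, taken
entrywise. By the Cauchy--Schwarz inequality,
$\|v_i-v_j\|_2\ge\TV(M_i,M_j)$. Thus at least $n^2/16$ ordered pairs have
$\|v_i-v_j\|_2\ge1/8$. Apply Lemma~\ref{lem:projection} of the Appendix with
unit weights on these pairs. It gives numbers $z_i$ such that
$|z_i-z_j|\ge1/80$ for at least $n^2/32$ ordered pairs.

Put $k=\lceil n/128\rceil$, and let $A$ and $B$ index the $k$ largest and the
$k$ smallest of the $z_i$. At most $4(k-1)n<n^2/32$ ordered pairs involve one
of the $k-1$ largest or $k-1$ smallest. Some pair with $|z_i-z_j|\ge1/80$
involves none of them, and therefore $\min_Az-\max_Bz\ge1/80$. The upper bound
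in Lemma~\ref{lem:projection} now yields
\[
\|v_i-v_j\|_2^2\ge c/\log n\qquad(i\in A,\ j\in B).
\]
Perform a step with these sets. When two rows $p,p'$ are both replaced by
$\bar p=(p+p')/2$, the sum of their entropies increases by
\[
\mathrm{KL}(p\,\|\,\bar p)+\mathrm{KL}(p'\,\|\,\bar p)
\ge\|\sqrt p-\sqrt{\bar p}\|_2^2+\|\sqrt{p'}-\sqrt{\bar p}\|_2^2
\ge\tfrac12\|\sqrt p-\sqrt{p'}\|_2^2 .
\]
The step thus increases the total entropy of the rows by at least $cn/\log n$.
This total lies in $[0,n\log n]$. So the phase ends after $O(\log^2n)$ steps,
each of $O(\lambda\log(n\lambda))$ rounds.

In the second phase, the labels good and bad refer to the start of the phase.
Let $A$ consist of the bad rows not yet averaged in this phase, and let $B$
consist of equally many good rows not yet averaged in this phase. Such a set
$B$ exists, because at least half of the rows are good and each pair uses one
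row of each kind. A step shrinks $A$ by at least a quarter. After $O(\log n)$
steps, each of $O(\lambda\log(n\lambda)\log n)$ rounds, $A$ is empty. Every row
of $M$ is then entrywise at least half of some good row. Any two good rows
$p,p'$ have $\sum_j\min\{p_j,p'_j\}\ge1/2$, and so $\tau(M)\le3/4$.

The two phases take at most $\ell=O(\lambda\log^2n\log(n\lambda))$ rounds.
Repeat the construction on consecutive windows. Every window of length $2\ell$
contains a complete repetition, so the resulting sequence has $\nu(P)\le2\ell$.
\end{IEEEproof}

Theorem~\ref{thm:hindsight} is a Cheeger-type inequality for switching networks
in which both sides are linear in the cut parameter. The losses in its lower
bound do not depend on the weights, and the weights in its upper bound do not
depend on the losses. Hence, when $\lambda\ge2$, even advance knowledge of the
losses improves the worst-case network error by only a polylogarithmic factor.

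\subsection{Adaptive Weight Selection}

A schedule chosen in hindsight may spend an entire block moving tokens, with no
averaging at all, whereas Algorithm~\ref{alg:greedy} seeks immediate progress.
The next lemma shows that any large movement could have been traded for
comparable immediate progress. For a window $\mathcal I$ and a matrix $Z$ with
$n$ rows, define
\[
\Delta_{\mathcal I}(Z)=\max_W\big(\|Z\|_F^2-\|WZ\|_F^2\big),
\]
where $W$ ranges over the products of gossip schedules on $\mathcal I$.

\begin{lem}\label{lem:dissipation}
The product $Q$ of any gossip schedule on $\mathcal I$ satisfies
\[
\|QZ-Z\|_F^2\le C\log^2n\cdot\Delta_{\mathcal I}(Z).
\]
\end{lem}
\begin{IEEEproof}
Averaging on an edge is the mean of swapping and doing nothing. So $Q$ is a
convex combination of products of swap schedules, and by convexity we may
assume that $Q$ comes from a swap schedule with permutation $\sigma$. Then
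$V=\|QZ-Z\|_F^2=\sum_j\|Z_j-Z_{\sigma(j)}\|_2^2$, and we may assume $V>0$.

Apply Lemma~\ref{lem:projection} to the rows of $Z$, with weight
$\|Z_j-Z_{\sigma(j)}\|_2^2$ on the pair $(j,\sigma(j))$. The resulting numbers
satisfy $\sum_j(z_j-z_{\sigma(j)})^2\ge V/200$. Let
$\theta_1\ge\dots\ge\theta_n$ be the values $|z_j-z_{\sigma(j)}|$ in decreasing
order. Since $\sum_k\theta_k^2\le(1+\log n)\max_kk\theta_k^2$, there is a $k$
such that $\theta=\theta_k$ satisfies $k\theta^2\ge cV/\log n$.

Divide the real line into half-open cells of length $\theta/2$, and mark each
cell independently with probability $1/2$. Let $A$ be the set of $j$ such that
the cell of $z_j$ and its two neighbors are marked, while the cell of
$z_{\sigma(j)}$ is not. If $|z_j-z_{\sigma(j)}|\ge\theta$, these four cells are
distinct, and $j\in A$ with probability $1/16$. Fix a marking with
$|A|\ge k/16$, and put $B=\sigma(A)$. For every $i\in A$ and $j\in B$, the cells
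of $z_i$ and $z_j$ are neither equal nor adjacent. Hence $A$ and $B$ are
disjoint, $|z_i-z_j|\ge\theta/2$, and
$\|Z_i-Z_j\|_2^2\ge\theta^2/(36\log n)$.

Lemma~\ref{lem:meet} gives a gossip schedule on $\mathcal I$ that averages at
least $k/32$ disjoint pairs from $A\times B$. Averaging rows $i$ and $j$ lowers
$\|Z\|_F^2$ by $\frac12\|Z_i-Z_j\|_2^2$. Therefore
$\Delta_{\mathcal I}(Z)\ge ck\theta^2/\log n\ge cV/\log^2n$.
\end{IEEEproof}

The bound does not depend on the length of the window. This is the reason why a
preview of $w$ rounds is worth a full factor $w$.

\begin{thm}\label{thm:preview}
Let $\Lambda,w\ge1$ be integers and $H=\max\{\Lambda,\Lambda^2/w\}$. On every
undirected network with $\lambda\le\Lambda$, Algorithm~\ref{alg:greedy} with
$h=\min\{w,\Lambda\}$ produces weights with
\[
\nu(P)\le CH\log^9(n\Lambda).
\]
\end{thm}
\begin{IEEEproof}
Theorem~\ref{thm:hindsight} provides a gossip schedule with mixing time at most
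$\nu_0=\lceil C\Lambda\log^3(n\Lambda)\rceil\ge h$. Put
$N=\lceil10\nu_0/h\rceil$, and consider $N$ consecutive blocks within one
epoch. For the $r$th of them, let $Z_r$ be the value of $M-J$ at its start. Let
$W_r$ be the product chosen by the algorithm, and let $Q_r$ be the product of
the hindsight schedule on the same block.

Since $WM-J=W(M-J)$, the matrix $W_r$ attains the maximum in the definition of
$\Delta_{\mathcal I}(Z_r)$. Applying Lemma~\ref{lem:dissipation} to both $W_r$
and $Q_r$, and using the triangle inequality, we get
\[
\|(W_r-Q_r)Z_r\|_F^2\le\kappa\big(\|Z_r\|_F^2-\|W_rZ_r\|_F^2\big),
\qquad\kappa=C\log^2n .
\]
The product of the $Q_r$ has ergodic coefficient at most $(3/4)^{10}$. By
Lemma~\ref{lem:comparison} of the Appendix, the $N$ blocks multiply
$\|M-J\|_F^2$ by at most $1-1/(16\kappa N)$.

An epoch starts with $\|M-J\|_F^2=n-1$. It has ended by the time this quantity
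is at most $1/n$, because $\tau(M)\le\sqrt{n/2}\,\|M-J\|_F$. The length of each
epoch is therefore
\begin{equation}\label{eq:epoch}
O(\kappa N^2h\log n).
\end{equation}
This is $O(\nu_0^2h^{-1}\log^3n)=O(H\log^9(n\Lambda))$. Any window twice as
long contains a complete epoch.
\end{IEEEproof}

When $w=1$, the comparison with hindsight also works on directed networks, and
it needs no bound on their parameters. The \emph{assignment rule} is
Algorithm~\ref{alg:greedy} with $h=1$ and $W=(I+\Sigma)/2$, where $\Sigma$ is an
admissible permutation matrix that maximizes $\|\Sigma M-M\|_F^2$. Finding
$\Sigma$ is a linear assignment problem.

\begin{prop}\label{prop:directed}
On every directed or undirected network with $\nu^*<\infty$, the assignment
rule produces weights with $\nu(P)\le C(\nu^*)^2\log n$.
\end{prop}
\begin{IEEEproof}
Let $Z=M-J$, so that $\Sigma M-M=\Sigma Z-Z$. By the parallelogram identity,
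the decrease $\beta=\|Z\|_F^2-\|WZ\|_F^2$ equals
$\frac14\|\Sigma Z-Z\|_F^2=\|WZ-Z\|_F^2$. By Birkhoff's theorem, every
admissible $Q$ is a convex combination of admissible permutation matrices. Thus
$\|QZ-Z\|_F\le2\sqrt\beta$ and $\|(W-Q)Z\|_F^2\le9\beta$. The proof of
\eqref{eq:epoch} now applies, with an optimal admissible sequence as the
hindsight schedule, $\kappa=9$, $h=1$, and $N=10\nu^*$.
\end{IEEEproof}

\subsection{Limits of Adaptive Weight Selection}

We now show that these guarantees are tight. The idea is to link only agents
whose expected dual variables are nearly equal, while keeping enough freedom in
the choice of links to make the expansion time small.

\begin{thm}\label{thm:lower}
Let $\Lambda\ge2$ and $w\ge1$ be integers, $H=\max\{\Lambda,\Lambda^2/w\}$,
$\chi=\mathbb R$, and $\psi(x)=x^2/2$. There are integers $n\in[2,\Lambda]$ and
$H'\in[cH/\log^2\Lambda,\,H]$ with the following property. For every step-size
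sequence and every rule with preview $w$, there are a deterministic undirected
network on $n$ agents with $\lambda\le\Lambda$, and deterministic convex
$1$-Lipschitz local losses with global loss $f_t(x)=|x|/16$, such that
\begin{equation}\label{eq:lower}
\frac1{nT}\sum_{t=1}^{T}\sum_{i=1}^n\E\,|y_i(t)-\bar y(t)|\ge cH'
\qquad\text{for all }T\ge2H'.
\end{equation}
The expectation is over the seed of the rule.
\end{thm}
\begin{IEEEproof}
Let $\ell(n)=\lceil Cn\log n\rceil$ with $C$ large. Suppose first that
$\Lambda\ge2\ell(4)w$, and let $n\ge4$ be the largest integer with
$2\ell(n)w\le\Lambda$. Then $c\Lambda/(w\log\Lambda)\le n\le\Lambda/w$, so
$H'=\lfloor n^2/10\rfloor w$ is in the required range.

\emph{Construction.} Call the rounds $1,1+w,1+2w,\dots$ \emph{active}. In all
other rounds the graph is empty, which forces $P^t=I$. In an active round, the
preview contains no later active round. Hence $p(t)=\E\,y(t)\in\mathbb R^n$ is
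determined by the graphs and losses before round $t$, and we may use it to
define round $t$.

Rank the agents by increasing $p_i(t)$, breaking ties by index. Let
$\varphi_j=-\cos(\pi(j-\frac12)/n)$, and let $\varphi(t)$ be the vector that
gives the value $\varphi_j$ to the agent of rank $j$. Its entries sum to zero,
and $\|\varphi(t)\|_2^2=n/2$. Set
\[
f_{t,i}(x)=\tfrac12\varphi_i(t)\,x+\tfrac1{16}|x| .
\]
In an active round, $E^t$ is one of two matchings. The first joins the ranks
$\{1,2\},\{3,4\},\dots$, and the second joins the ranks
$\{2,3\},\{4,5\},\dots$. The choice between them is made below.

\emph{The error is large for all choices.} Let $\epsilon=1-\cos(\pi/n)$, so
that $\epsilon\le\min\{5/n^2,1/2\}$. The increasing vector $\varphi$ is an
eigenvector of the Laplacian of the path, with eigenvalue $2\epsilon$. So for
every non-decreasing vector $v$ and every matching $F$ of consecutive indices,
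\begin{equation}\label{eq:cosine}
\langle\varphi,v-D_Fv\rangle
=\frac12\sum_{\{j,j+1\}\in F}(\varphi_{j+1}-\varphi_j)(v_{j+1}-v_j)
\le\frac12\sum_{j<n}(\varphi_{j+1}-\varphi_j)(v_{j+1}-v_j)
=\epsilon\langle\varphi,v\rangle .
\end{equation}

Let $\Phi_t=\langle\varphi(t),p(t)\rangle$. This is the largest inner product
of $p(t)$ with a rearrangement of $\varphi$, and it is nonnegative. Write
$D=D_{E^t}$. The vector $D\varphi(t)$ is a convex combination of rearrangements
of $\varphi$. Also $DP^t=D$ for every admissible $P^t$, because $P^t$ preserves
the sum over each component of $\G^t$. Consequently
\[
\Phi_{t+1}\ge\langle D\varphi(t),p(t+1)\rangle
\ge\langle\varphi(t),Dp(t)\rangle
+\tfrac12\langle\varphi(t),D\varphi(t)\rangle-\tfrac n{16}.
\]
Apply \eqref{eq:cosine}, in rank order, to $p(t)$ and to $\varphi(t)$. This
gives $\Phi_{t+1}\ge(1-\epsilon)\Phi_t+n/16$ in active rounds, and
$\Phi_{t+1}\ge\Phi_t+n/16$ in the others. Any $H'$ consecutive rounds include
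$\lfloor n^2/10\rfloor$ active ones, and
$(1-\epsilon)^{\lfloor n^2/10\rfloor}\ge1/2$. Hence, for $t>H'$,
\[
\sum_i\E\,|y_i(t)-\bar y(t)|\ \ge\ \Phi_t\ \ge\ nH'/32 ,
\]
which implies \eqref{eq:lower}.

\emph{The expansion time is small for some choices.} Put $\ell=\ell(n)$, and
divide time into phases of $\ell w$ rounds, each beginning with an active round.
With the earlier phases fixed, choose the $\ell$ matchings of the next phase by
independent fair coins.

If the phase is not expanding, some moving cut on it costs less than
$b(U_s)/10\le n/20$. Record its sets at the $\ell$ active rounds. They are
nonempty proper subsets of $[n]$ with fewer than $n$ changes of side in total.
There are at most $2^n(n\ell+1)^n$ such records. Fix one of them. In each active
round, the earlier coins determine the ranking, and the recorded set separates
some two agents of consecutive ranks. The new coin links these two agents with
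probability $1/2$. So the number of active rounds in which the recorded cut is
crossed stochastically dominates a binomial variable with parameters $\ell$ and
$1/2$. It is less than $\ell/4$ with probability at most $e^{-\ell/8}$.

For $C$ large, $\ell/4\ge n/20$ and $2^n(n\ell+1)^ne^{-\ell/8}<1$. Thus some
outcome of the coins makes the phase expanding. Fix it and proceed to the next
phase. Every window of length $2\ell w$ contains a phase, so
$\lambda\le\Lambda$.

\emph{Long previews.} If $\Lambda<2\ell(4)w$, then $H\le C\Lambda$, and we take
$n=2$ and $H'=\Lambda$. Link the two agents in the rounds
$1,1+\Lambda,1+2\Lambda,\dots$, so that $\lambda\le\Lambda$. Give them the
losses $\frac12x+\frac1{16}|x|$ and $-\frac12x+\frac1{16}|x|$. In each round
without the link, $y_1-y_2$ grows by at least $7/8$. For each $r\ge0$, the sum
of $|y_1(t)-y_2(t)|$ over $2+r\Lambda\le t\le1+(r+1)\Lambda$ is therefore at
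least $\frac78\lfloor\Lambda^2/4\rfloor$. At least $T/(4\Lambda)$ of these
ranges lie in $[1,T]$, and \eqref{eq:lower} follows.
\end{IEEEproof}

By Lemma~\ref{lem:standard}, the rule has $\E\,\nu(P)\ge cH/\log^2\Lambda$ on
this instance. On the same network, Theorem~\ref{thm:hindsight} gives
$\nu^*\le C\Lambda\log^3\Lambda$. The case $w=1$ thus shows that the exponent
$2$ in Proposition~\ref{prop:directed} is optimal as well.

\section{Online Distributed Optimization}\label{sec:online}

The preceding results determine the worst-case regret that weight selection can
guarantee for the iteration \eqref{eq:dwda}.

\begin{thm}\label{thm:regret}
Let $\Lambda\ge2$ and $w\ge1$ be integers, and let
$H=\max\{\Lambda,\Lambda^2/w\}$.
\begin{enumerate}
\item There are a deterministic rule with preview $w$ and a step-size sequence
such that, on every undirected network with $\lambda\le\Lambda$ and for all
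convex $L$-Lipschitz losses,
\[
R_T(x^*,x_i)\le CRL\sqrt{HT}\,\log^{9/2}(n\Lambda)
\]
for all $i$, all $T$, and all $x^*\in\chi$ with $\psi(x^*)\le R^2$.
\item Let $\chi=\mathbb R$, $\psi(x)=x^2/2$, and $T\ge4H$. There is an
$n\in[2,\Lambda]$ with the following property. For every rule with preview $w$
and every non-increasing step-size sequence, there are a deterministic
undirected network on $n$ agents with $\lambda\le\Lambda$, deterministic convex
$1$-Lipschitz losses, an agent $i$, and $x^*\in\{0,1\}$ such that
\[
\E\,R_T(x^*,x_i)\ge c\sqrt{HT}/\log\Lambda .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The first part follows from Theorem~\ref{thm:preview} and
Lemma~\ref{lem:standard}. For the second, take $n$ and $H'$ from
Theorem~\ref{thm:lower}. Put $T'=\lceil T/2\rceil$ and $\rho=\sqrt{H'T}$, so
that $2\le\rho\le T/2$. It suffices to force expected regret $c\rho$.

Suppose that $\alpha(T')\ge1/\rho$. Use the network and losses of
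Theorem~\ref{thm:lower}, with $x^*=0$. In round $t$, agent $i$ incurs the
nonnegative regret $\alpha(t)|y_i(t)|/16$. We have
$\sum_i|y_i(t)|\ge\frac12\sum_i|y_i(t)-\bar y(t)|$ and $T'\ge2H'$. So by
\eqref{eq:lower}, the expected regret averaged over the agents is at least
$cH'T/\rho=c\rho$.

Suppose instead that $\alpha(T')<1/\rho$, and keep the same network. Let all
local losses be $-x$ in the last $r=\lceil\rho/2\rceil\le T/2$ rounds, and zero
before. In those $r$ rounds every decision is at most $(r-1)/\rho\le1/2$. The
regret with respect to $x^*=1$ is therefore at least $r/2\ge\rho/4$.
\end{IEEEproof}

Up to logarithms, the optimal guarantee thus falls from $\Lambda\sqrt T$ when
$w=1$ to $\sqrt{\Lambda T}$ when $w=\Lambda$, and a longer preview brings no
further gain. The rule that achieves it never looks at the losses. In the worst
case, what a selection rule needs is knowledge of the coming topologies.

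We close with the standard assumption of joint connectivity.

\begin{cor}
Suppose that the network is undirected and that the union of any $\delta$
consecutive graphs is connected. For $1\le w\le n\delta$,
Algorithm~\ref{alg:greedy} with $h=w$ has mixing time
$O(n^2\delta^2w^{-1}\log^9(n\delta))$. For $w=n\delta$, the mixing time is
$O(n\delta\log^9(n\delta))$, and the step sizes of Lemma~\ref{lem:standard}
give regret $O(RL\sqrt{n\delta T}\log^{9/2}(n\delta))$. Some networks of this
kind have $\nu^*\ge\delta(n-1)/2$.
\end{cor}
\begin{IEEEproof}
By Proposition~\ref{prop:union}, we may take $\Lambda=n\delta$ in
Theorems~\ref{thm:preview} and~\ref{thm:regret}. For the last claim, let a fixed
path be present in every $\delta$th round, and let all other graphs be empty.
In a product of admissible matrices, the rows of the two end agents have
disjoint supports until the path has appeared at least $(n-1)/2$ times.
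\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For doubly stochastic weights on a switching undirected network, moving cuts
determine the best mixing time in hindsight up to polylogarithmic factors. To
the same accuracy, on networks with expansion time at most $\Lambda$, a preview
of $w\le\Lambda$ rounds loses a worst-case factor $\Lambda/w$ in mixing time and
$\sqrt{\Lambda/w}$ in long-horizon regret.

Several questions remain. Algorithm~\ref{alg:greedy} searches over all gossip
schedules of a block, and we have not given an efficient or local
implementation for general $w$. The networks in Theorem~\ref{thm:lower} are
disconnected in most or all individual rounds, so a shorter preview may suffice
when every graph is connected. For directed networks,
Proposition~\ref{prop:directed} settles the case $w=1$, but we have neither a
cut characterization of $\nu^*$ nor the trade-off for longer previews. Finally,
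the powers of the logarithms have not been optimized.

\section{Appendix}

The first lemma is a standard property of Gaussian projections, of the kind
used in \cite{KRV,ARV}.

\begin{lem}\label{lem:projection}
Given Euclidean vectors $v_1,\dots,v_n$ and nonnegative weights on the ordered
pairs of indices, there are real numbers $z_1,\dots,z_n$ such that
$|z_i-z_j|\le3\sqrt{\log n}\,\|v_i-v_j\|_2$ for all pairs, and
$|z_i-z_j|\ge\|v_i-v_j\|_2/10$ for pairs carrying at least half of the total
weight.
\end{lem}
\begin{IEEEproof}
Let $z_i=\langle\xi,v_i\rangle$ for a standard Gaussian vector $\xi$. By a union
bound, the first property fails with probability at most
$\binom n2\cdot2n^{-9/2}\le n^{-5/2}<0.18$. Each pair violates the second
inequality with probability less than $0.08$. By Markov's inequality, the
second property fails with probability at most $0.16$.
\end{IEEEproof}

The second lemma compares a greedy trajectory with a mixing one.

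\begin{lem}\label{lem:comparison}
Let $W_r$ and $Q_r$ be doubly stochastic for $0\le r<N$, with
$\tau(Q_{N-1}\cdots Q_0)\le(3/4)^{10}$. Let $JZ_0=0$, $Z_{r+1}=W_rZ_r$, and
$\beta_r=\|Z_r\|_F^2-\|Z_{r+1}\|_F^2$. If $\kappa\ge1$ and
$\|(W_r-Q_r)Z_r\|_F^2\le\kappa\beta_r$ for all $r$, then
\[
\|Z_N\|_F^2\le\Big(1-\frac1{16\kappa N}\Big)\|Z_0\|_F^2 .
\]
\end{lem}
\begin{IEEEproof}
Let $Q=Q_{N-1}\cdots Q_0$. The absolute row sums of $Q-J$ are at most
$2\tau(Q)$, and its absolute column sums are at most $2$. Its spectral norm is
therefore at most $2(3/4)^5<1/2$, and so $\|QZ_0\|_F\le\frac12\|Z_0\|_F$.
Moreover,
\[
Z_N-QZ_0=\sum_{r=0}^{N-1}Q_{N-1}\cdots Q_{r+1}(W_r-Q_r)Z_r .
\]
Doubly stochastic matrices do not increase the Frobenius norm. With
$\beta=\sum_r\beta_r=\|Z_0\|_F^2-\|Z_N\|_F^2$, the Cauchy--Schwarz inequality
gives $\|Z_N\|_F\le\frac12\|Z_0\|_F+\sqrt{\kappa N\beta}$. If
$\beta<\|Z_0\|_F^2/(16\kappa N)$, then $\|Z_N\|_F\le\frac34\|Z_0\|_F$. This
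implies $\beta\ge\frac7{16}\|Z_0\|_F^2$, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{HCM} S. Hosseini, A. Chapman, and M. Mesbahi, ``Online distributed
optimization on dynamic networks,'' arXiv:1412.7215, 2014.

\bibitem{DAW} J. C. Duchi, A. Agarwal, and M. J. Wainwright, ``Dual averaging
for distributed optimization: Convergence analysis and network scaling,''
\emph{IEEE Trans. Autom. Control}, vol. 57, no. 3, 2012.

\bibitem{XB} L. Xiao and S. Boyd, ``Fast linear iterations for distributed
averaging,'' \emph{Systems Control Lett.}, vol. 53, no. 1, 2004.

\bibitem{BDX} S. Boyd, P. Diaconis, and L. Xiao, ``Fastest mixing Markov chain
on a graph,'' \emph{SIAM Review}, vol. 46, no. 4, 2004.

\bibitem{OZ} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the
fastest mixing Markov chain,'' \emph{Probab. Theory Related Fields}, 2024;
arXiv:2111.05816.

\bibitem{CLP} F. Chen, L. Lov\'asz, and I. Pak, ``Lifting Markov chains to
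speed up mixing,'' in \emph{Proc. STOC}, 1999.

\bibitem{AST} S. Apers, A. Sarlette, and F. Ticozzi, ``Characterizing limits
and opportunities in speeding up Markov chain mixing,'' \emph{Stochastic
Process. Appl.}, vol. 136, 2021.

\bibitem{Olshevsky} A. Olshevsky, ``Linear time average consensus and
distributed optimization on fixed graphs,'' \emph{SIAM J. Control Optim.},
vol. 55, no. 6, 2017.

\bibitem{Wan} Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, ``Optimal and
efficient algorithms for decentralized online convex optimization,''
arXiv:2402.09173.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis,
``On distributed averaging algorithms and quantization effects,'' \emph{IEEE
Trans. Autom. Control}, vol. 54, no. 11, 2009.

\bibitem{Kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik,
``Lower bounds and optimal algorithms for smooth and strongly convex
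decentralized optimization over time-varying networks,'' in \emph{Proc.
NeurIPS}, 2021.

\bibitem{SZ} T. Sauerwald and L. Zanetti, ``Random walks on dynamic graphs:
Mixing times, hitting times, and return probabilities,'' arXiv:1903.01342.

\bibitem{JXM} D. Jakoveti\'c, J. Xavier, and J. M. F. Moura, ``Weight
optimization for consensus algorithms with correlated switching topology,''
arXiv:0906.3736.

\bibitem{Refine} ``Dynamic edge weight refinement for decentralized
optimization over directed graphs,'' arXiv:2612.18280.

\bibitem{LSY} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over
time-varying row-stochastic digraphs,'' arXiv:2512.24483.

\bibitem{Hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos,
``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and
optimism,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.

\bibitem{FF} L. R. Ford and D. R. Fulkerson, ``Constructing maximal dynamic
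flows from static flows,'' \emph{Oper. Res.}, vol. 6, no. 3, 1958.

\bibitem{ACG} N. Alon, F. R. K. Chung, and R. L. Graham, ``Routing permutations
on graphs via matchings,'' \emph{SIAM J. Discrete Math.}, vol. 7, no. 3, 1994.

\bibitem{Karger} D. R. Karger, ``Random sampling in cut, flow, and network
design problems,'' \emph{Math. Oper. Res.}, vol. 24, no. 2, 1999.

\bibitem{KRV} R. Khandekar, S. Rao, and U. Vazirani, ``Graph partitioning using
single commodity flows,'' \emph{J. ACM}, vol. 56, no. 4, 2009.

\bibitem{KKOV} R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi, ``On a
cut-matching game for the sparsest cut problem,'' Tech. Rep., University of
California, Berkeley, 2007.

\bibitem{ARV} S. Arora, S. Rao, and U. Vazirani, ``Expander flows, geometric
embeddings and graph partitioning,'' \emph{J. ACM}, vol. 56, no. 2, 2009.

\bibitem{AL} B. Awerbuch and T. Leighton, ``Improved approximation algorithms
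for the multi-commodity flow problem and local competitive routing in dynamic
networks,'' in \emph{Proc. STOC}, 1994.

\end{thebibliography}
\end{document}
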